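# A Critical Dimension for Policy Gradient without the Outer Discount in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) implementations usually pair a discounted action-value function with an undiscounted state distribution. Wu et al. (2022) explain their success by noting that each step is an exact gradient step for another initial distribution, and that the optimal policy does not depend on the initial distribution. Both statements hold exactly in linear quadratic control. We determine how much they imply for single-input problems. The answer depends on how the controllable dimension $n$ compares with $n_\gamma=\pi/(4\arctan\gamma)$. If $n\le n_\gamma$, the on-policy update always decreases the distance to the optimal gain. If $n>n_\gamma+1$, it can have an attracting periodic orbit, and more generally it can approximate any smooth flow on a closed submanifold of $\mathbb R^{n-1}$, alongside a rotation. These attractors consist of stabilizing gains that are suboptimal by an arbitrarily large factor. For $\gamma>\sqrt2-1$, a third-order plant already cycles when the policy also observes suitable irrelevant signals.

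## 1. Introduction

The discounted PG theorem weights the state at step $k$ by $\gamma^k$. Most implementations omit this weight (Thomas, 2014; Nota & Thomas, 2020). Following Wu et al. (2022), we call the resulting direction the *hybrid* PG. It converges to the optimum for tabular policies (Laroche & Tachet des Combes, 2021; Wang et al., 2025). It can fail when the policy class cannot represent the optimum (Nota & Thomas, 2020).

Wu et al. (2022, Section 4.2) propose an explanation that reaches beyond the tabular case. The update is the true gradient of a discounted objective with a modified initial distribution, and all such objectives share an optimizer. Their Remark 4.5 names linear quadratic (LQ) control as a setting where this invariance holds. However, the modified distribution moves with the policy, and their experiments suggest that this motion slows learning.

We ask what else the motion can do. LQ control isolates the question: the critic is exact, the data are on-policy, the policy class is closed under policy improvement, and the optimal gain is the only stationary point. We obtain three results.

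1. If the controllable dimension is at most
$$n_\gamma:=\frac{\pi}{4\arctan\gamma},$$
the distance to the optimal gain is a strict Lyapunov function, however many uncontrollable states there are (Theorem 3.2).

2. This bound is sharp to within one dimension. For every $\gamma\in(0,1)$ and every $n>n_\gamma+1$, some problem has an attracting periodic orbit.

3. In the same range, the update realizes essentially arbitrary dynamics on an attracting manifold (Theorem 4.1). In particular, it can be chaotic at every discount factor.

## 2. Problem Setup and Preliminaries

### 2.1. Linear Quadratic Control

**Dynamics and policy** The state follows $s_{k+1}=As_k+Bu_k+w_k$, with scalar input $u_k$, $B\neq0$, and independent noise $w_k\sim\mathcal N(0,W)$. The per-stage cost is $s^\top Qs+Ru^2$, where $Q,W\succ0$ and $R>0$. The *controllable dimension* is $n=\operatorname{rank}[B,AB,A^2B,\dots]$. A policy is a row vector $K$ with $u=Ks$. We write $A_K=A+BK$, and $\mathcal K$ for the set of gains such that $A_K$ has spectral radius below one.

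**Objectives** Let $J_\gamma(K;\rho_0)$ be the discounted cost from the initial distribution $\rho_0$, and let $J_{\rm av}(K)$ be the average cost. For $K\in\mathcal K$, define
$$P_K=Q+RK^\top K+\gamma A_K^\top P_KA_K,\qquad E_K=RK+\gamma B^\top P_KA_K,\qquad \Sigma_K=W+A_K\Sigma_KA_K^\top .$$
The derivative of the discounted action-value function in $u$, at $u=Ks$, is $2E_Ks$. The stationary distribution is $\rho_K=\mathcal N(0,\Sigma_K)$. One gain $K^\star$ minimizes $J_\gamma(\cdot\,;\rho_0)$ for all $\rho_0$.

**Assumption 2.1.** The gain $K^\star$ belongs to $\mathcal K$.

This excludes the known possibility that the discounted optimum is itself destabilizing (Postoyan et al., 2017).

### 2.2. The Hybrid Policy Gradient

We study the exact, small-step dynamics
$$\dot K=-\Gamma(K),\qquad \Gamma(K):=E_K\Sigma_K,\qquad K\in\mathcal K. \tag{1}$$
Since $\rho_K$ is stationary, the PG theorem gives
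$$2\Gamma(K)=(1-\gamma)\nabla_{K'}J_\gamma(K';\rho_K)\big|_{K'=K}.$$
Thus the modified initial distribution of Wu et al. exists at every gain. If it were frozen, gradient descent would converge to $K^\star$ by Fazel et al. (2018), applied to $(\sqrt\gamma A,\sqrt\gamma B)$.

The only equilibrium of (1) is $K^\star$, because $E_K=0$ says that $K$ is greedy for its own value function.

## 3. Convergence below the Critical Dimension

We first express the update through a transfer function. Put
$$\Delta=K-K^\star,\qquad \bar R=R+\gamma B^\top P_{K^\star}B,\qquad h_0=1,\qquad h_k=\Delta A_K^{k-1}B\quad(k\ge1).$$

**Proposition 3.1.** *For $K\in\mathcal K$,*
$$E_K=\bar R\sum_{k\ge0}\gamma^kh_k\,\Delta A_K^k,\qquad T(z):=\sum_{k\ge0}h_kz^k=\frac{\det(I-zA_{K^\star})}{\det(I-zA_K)}. \tag{2}$$

*Proof.* Subtracting the two Bellman equations and using $E_{K^\star}=0$ gives the performance difference formula
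$$P_K-P_{K^\star}=\bar R\sum_{k\ge0}\gamma^k(A_K^k)^\top\Delta^\top\Delta A_K^k.$$
Substitute it into $E_K=\bar R\Delta+\gamma B^\top(P_K-P_{K^\star})A_K$ to get the first identity. The second is the matrix determinant lemma applied to $T(z)=1+z\Delta(I-zA_K)^{-1}B$. □

The linearization of (1) at $K^\star$ is therefore $\dot\Delta=-\bar R\Delta\Sigma_{K^\star}$, so $K^\star$ is always locally exponentially stable.

**Theorem 3.2.** *Under Assumption 2.1, suppose $n\le n_\gamma$. Then $\frac{d}{dt}\|K-K^\star\|^2<0$ at every $K\in\mathcal K\setminus\{K^\star\}$. Consequently, (1) has no nonconstant periodic orbit, and every trajectory that stays in a compact subset of $\mathcal K$ converges to $K^\star$.*

*Proof.* Let $\mathfrak m$ be the spectral measure of the stationary scalar process $\Delta s_k$. Its mass is $\Delta\Sigma_K\Delta^\top>0$. By (2),
$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2=-E_K\Sigma_K\Delta^\top=-\bar R\int\operatorname{Re}T(\gamma e^{i\theta})\,\mathfrak m(d\theta).$$
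We show that the integrand is positive.

The uncontrollable factors cancel in (2). Hence $T$ is a ratio of two real polynomials of the form $\prod_{l=1}^n(1-\mu_lz)$ with $|\mu_l|<1$. In particular, $T(\pm\gamma)>0$. By conjugate symmetry, it remains to treat $w=\gamma e^{i\theta}$ with $0<\theta<\pi$.

The open interval $I=(\arg(1-w),\arg(1+w))$ has length
$$\arctan\frac{2\gamma\sin\theta}{1-\gamma^2}\le2\arctan\gamma<\frac\pi2 .$$
For real $\mu$, we have $\arg(1-\mu w)\in I$. For a conjugate pair,
$$4(1-\mu w)(1-\bar\mu w)=|1+\mu|^2(1-w)^2+2(1-|\mu|^2)(1-w)(1+w)+|1-\mu|^2(1+w)^2 .$$
The three terms lie in the convex sector with arguments in $2\bar I$, and their coefficients are positive. So the pair contributes an argument in $2I$.

Both polynomials therefore have argument in $nI$, which gives $|\arg T(w)|<2n\arctan\gamma\le\pi/2$. Convergence follows from LaSalle's principle. □

## 4. Dynamics above the Critical Dimension

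A compact invariant $C^1$ manifold without boundary is *normally attracting* if the linearized flow contracts normal directions exponentially, and exponentially faster than any tangent direction. Such a manifold attracts an open neighborhood of itself.

**Theorem 4.1.** *Let $\gamma\in(0,1)$, $n>n_\gamma+1$, and $\delta>0$. Let $v$ be a smooth vector field on a compact smooth submanifold $\mathcal V\subset\mathbb R^{n-1}$ without boundary. There is an LQ problem with controllable dimension $n$, stable $A$, and $K^\star\in\mathcal K$, for which (1) has a normally attracting manifold $\mathcal M\subset\mathcal K$ with the following properties.*

1. *There are a $C^1$ diffeomorphism $(\chi,\varphi):\mathcal M\to\mathcal V\times S^1$, a constant $\varepsilon_0>0$, and a field $\tilde v$ with $\|\tilde v-v\|_{C^1}<\delta$, such that on $\mathcal M$*
$$\dot\chi=\varepsilon_0\,\tilde v(\chi),\qquad|\dot\varphi-1|<\delta .$$
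2. *Every $K\in\mathcal M$ satisfies $J(K)>J(K^\star)/\delta$, both for $J=J_{\rm av}$ and for $J=J_\gamma(\cdot\,;\mathcal N(0,W))$.*

The circle factor cannot simply be removed: $v$ may have robust zeros, whereas (1) has only one equilibrium.

### 4.1. A Plant with Distractors

**Plant** For $\alpha,\lambda\in(0,1)$, let
$$a(z)=(1-\alpha z)^n,\qquad f(z)=(1+\lambda z)^{n-1}(1-\lambda z).$$
Let $\mathbf a,\mathbf f\in\mathbb R^n$ be their vectors of nonconstant coefficients, and let $S$ be the lower shift matrix. The plant is
$$x_{k+1}=(S-e_1\mathbf a^\top)x_k+e_1u_k+w_k,\qquad w_k\sim\mathcal N(0,\varepsilon^2W_0).$$

**Distractors** Given points $z_1,\dots,z_m$ on the unit circle, with repetitions allowed, we add states $y_j\in\mathbb C\cong\mathbb R^2$ with
$$y_{j,k+1}=r\bar z_jy_{j,k}+\sqrt{1-r^2}\,w_{j,k}.$$
The real and imaginary parts of the $w_{j,k}$ are independent standard normals. These states neither enter the plant equation nor respond to the input. We take $R=1$ and $Q=\nu I$.

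Every linear policy has the form
$$u=(\mathbf a-\mathbf f+p)^\top x+\sum_j\operatorname{Re}(\kappa_jy_j),\qquad p\in\mathbb R^n,\quad\kappa\in\mathbb C^m .$$
The closed-loop polynomial of the plant is $f_p(z)=f(z)-\sum_lp_lz^l$. The field $\Gamma$ is equivariant under the circle action $\kappa\mapsto e^{i\theta}\kappa$.

**The update** For small $p$, $\Gamma$ extends smoothly in all its arguments to $(r,\nu)=(1,0)$. Indeed, $\sqrt\gamma A_K$ remains stable, the distractor covariance is $I$, and the other blocks of $\Sigma_K$ solve nonsingular linear equations. At $(1,0)$, formula (2) holds with $K^\star=0$, $\bar R=1$, and $T=T_p:=a/f_p$. For $|z|=1$, define
$$c_p(z)=T_p(z)T_p(\gamma\bar z),\qquad G_{p,l}(z)=\operatorname{Re}\Big(c_p(z)\,\overline{z^l/f_p(z)}\Big),\quad l=1,\dots,n .$$

Distractor $j$ contributes $\operatorname{Re}(z_j^l\kappa_jy_j/f_p(z_j))$ to the $l$-th coordinate of $x$, and $\operatorname{Re}(T_p(z_j)\kappa_jy_j)$ to $u$. By (2), it contributes $\operatorname{Re}(c_p(z_j)\kappa_jy_j)$ to $E_Ks$. Independence and the identity $\mathbb E[\operatorname{Re}(\xi y_j)\operatorname{Re}(\xi'y_j)]=\operatorname{Re}(\xi\bar\xi')$ now give
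$$\Gamma_{\kappa_j}=c_p(z_j)\kappa_j,\qquad \Gamma_p=\sum_j|\kappa_j|^2G_p(z_j)+\varepsilon^2b_p . \tag{3}$$
Here $b_p\in\mathbb R^n$ is the hybrid direction of the plant alone, with noise covariance $W_0$. We drop the subscript $p$ from $T,c,G,b$ when $p=0$.

**State coordinates** Under an invertible substitution $s=O\tilde s$, flow (1) for the new problem reads $\dot K=-\Gamma(K)(OO^\top)^{-1}$ in the old coordinates. Costs and the controllable dimension are unchanged. We may therefore apply any constant positive definite preconditioner to (3).

### 4.2. Three Lemmas

The first lemma says that the distractors can cancel the pull of the plant noise. It is the only place where the threshold enters.

**Lemma 4.2** (Balance)**.** *If $n>n_\gamma+1$, one can choose $\alpha,\lambda$ and $W_0\succ0$ so that $b\ne0$ and:*

1. *The $n+2$ functions $c$, $\bar c$, and $\partial_lc:=\partial c_p/\partial p_l|_{p=0}$ are linearly independent over $\mathbb C$.*
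2. *Both $(0,-b)$ and $(i,-b)$ are interior points of the convex cone $\mathfrak C\subset\mathbb C\times\mathbb R^n$ generated by $\{(c(z),G(z)):|z|=1\}$.*

We will reduce (3) to quadratic systems in $(p,\psi)\in\mathbb R^n\times\mathbb C^D$ of the form
$$\psi'=\Big(L_0+\sum_lp_lL_l\Big)\psi,\qquad p_l'=b_l(|\psi|^2-1)+\psi^*\Theta_l\psi, \tag{4}$$
with complex matrices $L_0,\dots,L_n$ and Hermitian matrices $\Theta_l$.

Let $\pi_{\mathcal V}$ be the nearest-point projection onto $\mathcal V$. We say that a circle-equivariant system *reproduces* a field on $\mathcal V$ if the following holds for some linear map $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ and some complex-linear form $g$ in the complex variables. The quotient of $\{g\ne0\}$ by the circle contains a normally attracting manifold, and $\pi_{\mathcal V}(\Pi p)$ maps this manifold diffeomorphically onto $\mathcal V$, carrying the dynamics to the given field.

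**Lemma 4.3** (Universality)**.** *Given $b\neq0$, there are $D$, $\vartheta>0$, and $\tilde v$ with $\|\tilde v-v\|_{C^1}<\delta/2$ such that, for every $\eta>0$, some system (4) with all $\|\Theta_l\|\le\eta$ reproduces $\vartheta\tilde v$.*

For a list $z_1,\dots,z_m$, let $\mathcal C,\mathcal C_l,\mathcal G_l$ be the diagonal matrices with entries $c(z_j),\partial_lc(z_j),G_l(z_j)$.

**Lemma 4.4** (Realization)**.** *Fix the data of Lemma 4.2. For each $D$ there is $\eta>0$ with the following property. For any system (4) with all $\|\Theta_l\|\le\eta$, there are a list $z_1,\dots,z_m$, matrices $X,Y\in\mathbb C^{m\times D}$, and Hermitian matrices $N\succ0$ and $N_1$ such that*
$$\mathcal CX=iNX,\qquad Y^*\mathcal C=iY^*N,\qquad Y^*NX=I, \tag{5}$$
$$iY^*N_1X=L_0,\qquad Y^*\mathcal C_lX=-L_l,\qquad X^*\mathcal G_lX=-b_lI-\Theta_l . \tag{6}$$
*Apart from $D$ copies of $i$, all eigenvalues of $N^{-1}\mathcal C$ have positive real part.*

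The three proofs are in the appendix.

### 4.3. Proof of Theorem 4.1

We use two standard facts.

**(P1)** A compact normally attracting manifold persists under $C^1$-small perturbations of the field. The new manifold is normally attracting and $C^1$-close to the old one (Fenichel, 1971; Hirsch et al., 1977).

**(P2)** Consider a smooth system $x'=F(x,y,\mu)$, $\mu y'=H(x,y,\mu)$. Suppose $H(x,y_0(x),0)=0$ and $\partial_yH$ is Hurwitz at these points. If $x'=F(x,y_0(x),0)$ has a compact normally attracting manifold, then so does the full system for small $\mu>0$. As $\mu\to0$, the latter converges in $C^1$ to the graph of $y_0$ over the former. This is the slow manifold theorem of Fenichel (1979), followed by (P1) inside the slow manifold.

In our applications $p$ is always a slow variable. Both operations therefore preserve the property of reproducing a field, up to an arbitrarily small $C^1$ error in that field.

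**Reduction** Apply Lemma 4.2. Take $D$ from Lemma 4.3 and $\eta$ from Lemma 4.4, and realize the corresponding system (4). For small $\varepsilon$, precondition (3) by $I\oplus(N+\varepsilon N_1)^{-1}$. Substitute $p=\varepsilon\tilde p$ and $\kappa=\varepsilon\tilde\kappa$, and let primes denote derivatives in the time $\varepsilon t$. With $\mathcal L=N^{-1}\mathcal C$, we get
$$\tilde p_l'=-\tilde\kappa^*\mathcal G_l\tilde\kappa-b_l+O(\varepsilon),\qquad
\tilde\kappa'=-\frac1\varepsilon\mathcal L\tilde\kappa+N^{-1}\Big(N_1\mathcal L-\sum_l\tilde p_l\mathcal C_l\Big)\tilde\kappa+O(\varepsilon).$$
Each remainder is $\varepsilon$ times a smooth equivariant function.

Write $\tilde\kappa=X\psi+\kappa_\perp$, where $\psi=Y^*N\tilde\kappa$. By (5), $\kappa_\perp$ lies in $\ker Y^*N$. This subspace is $\mathcal L$-invariant and carries the eigenvalues with positive real part.

On the circle quotient, use the coordinates
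$$\tilde p,\qquad |g(\psi)|^2,\qquad \psi/g(\psi),\qquad \omega=\kappa_\perp/g(\psi).$$
The singular term in $\psi'$ is $-i\psi/\varepsilon$, which cancels from the first three coordinates. The last coordinate obeys
$$\varepsilon\omega'=-(\mathcal L-iI)\omega+O(\varepsilon),$$
whose linear part is Hurwitz on $\ker Y^*N$. At $\varepsilon=0$ and $\omega=0$, equations (5) and (6) show that the slow system is exactly the quotient of (4). By (P2), a sufficiently small $\varepsilon$ reproduces $\vartheta\tilde v$ to any desired accuracy. Fix such an $\varepsilon$.

**Removing the degeneracy** By (P1), the same holds for all $r<1$ and $\nu>0$ close enough to $(1,0)$. Now $Q,W\succ0$ and $A$ is stable. Let $\mathcal M$ be the preimage of the invariant manifold under the circle quotient. It is normally attracting because the circle direction is neutral. Property 1 holds with
$$\chi=\pi_{\mathcal V}(\Pi\tilde p),\qquad\varphi=-\arg g(\psi),\qquad\varepsilon_0=\varepsilon\vartheta .$$

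**Suboptimality** Fix $r$ and let $\nu\to0$. Since $P_{K^\star}\preceq P_0=O(\nu)$, we have $K^\star=O(\nu)$. Thus $K^\star\in\mathcal K$, and both costs of $K^\star$ are $O(\nu)$. On $\mathcal M$, both costs are at least
$$KWK^\top\ge\varepsilon^2(\mathbf a-\mathbf f+p)^\top W_0(\mathbf a-\mathbf f+p).$$
This is bounded away from zero independently of $\nu$, because $\mathbf a\ne\mathbf f$ and $p=O(\varepsilon)$. Property 2 follows. □

## 5. Examples and Scope

**Limit cycles.** Taking $\mathcal V$ to be a point gives a hyperbolic attracting periodic orbit. It survives small changes of all problem data, so cycling occurs on an open set of problems, including controllable ones. For $\gamma>\sqrt2-1$ we have $1<n_\gamma<2$: controllable dimension one never cycles, and dimension three can. For $\gamma=0.1$, the corresponding dimensions are seven and nine.

**Chaos.** Let $v$ be the suspension of a hyperbolic automorphism of the two-torus, embedded in $\mathbb R^6$. This Anosov flow is structurally stable, so $\tilde v$ is orbit equivalent to it for small $\delta$. Hence (1) can have an attractor of positive entropy whenever $n\ge7$ and $n>n_\gamma+1$.

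**Other implementations.** The same field (1) arises for noise-free episodes with initial covariance $W$ and undiscounted visitation counts. It also arises for Gaussian policies of small fixed variance $\varsigma^2$, with process noise $W-\varsigma^2BB^\top$. For sufficiently small constant stepsizes, exact discrete updates retain an attracting set near $\mathcal M$ (Kloeden & Lorenz, 1986).

**Experience replay.** A buffer with exponential forgetting gives $\dot K=-E_K\bar\Sigma$ and $\mu\dot{\bar\Sigma}=\Sigma_K-\bar\Sigma$. By (P2), the attractor survives for small $\mu$. Scaling $W$ down slows the actor and is equivalent to reducing $\mu$. Thus every fixed memory $\mu$ admits such examples.

*Remark* 5.1 (Limitations). We do not settle the single integer in $(n_\gamma,n_\gamma+1]$. Theorem 3.2 does not assert that trajectories avoid the boundary of $\mathcal K$. The problems in Theorem 4.1 have many slowly mixing distractors and may be badly conditioned, so they show what is possible rather than what is typical. They are consistent with the error bounds of Wu et al. (2022), which fix the mixing rate as $\gamma\uparrow1$.

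## 6. Related Works

**Discount mismatch** Thomas (2014) identified the missing discount. Nota & Thomas (2020) showed that the update need not be a gradient, and that it can approach a pessimal policy when states share a parameter. Nota (2022) recovered convergence by annealing $\gamma$. Tabular convergence follows from Laroche & Tachet des Combes (2021). Wang et al. (2025) obtained exact tabular rates, and an $O((1-\gamma)^2)$ bound on the limit inferior of the squared gradient norm for general classes. The off-policy counterexamples of Imani et al. (2018) and Liu et al. (2019) rely on aliased states. Our examples are on-policy and have neither aliasing nor a spurious equilibrium.

**LQ control** Exact PG converges globally (Fazel et al., 2018). Bhandari & Russo (2024) trace the benign landscape to closure under policy improvement. PG cycles have been observed in LQ games, where players have different costs (Mazumdar et al., 2020; see also arXiv:2612.18251). Here there is one player and one cost.

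**Techniques** Positive-real conditions are classical in recursive identification (Ljung, 1977), and our phase argument parallels the $90^\circ$ condition in adaptive noise cancellation (Morgan, 1980). Stabilization by graded scaling is due to Fisher & Fuller (1958) and Ballantine (1970). Realizing prescribed vector fields on invariant manifolds follows a strategy used for parabolic equations, for example by Poláčik (1995). Tracking monomials by fast variables is a standard device in chemical kinetics, associated with Korzukhin's theorem.

## 7. Conclusion

In LQ control, every hybrid PG step descends an objective with the correct minimizer. For single-input problems, the update has no cycles up to controllable dimension $\pi/(4\arctan\gamma)$. Beyond that value plus one, the moving initial distribution can sustain attracting cycles and, as the dimension grows, approximate any smooth flow on a closed manifold. Invariance of the optimizer alone therefore does not justify dropping the outer discount.

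## A. Proof of Lemma 4.2 (Balance)

**Choice of $\lambda$** For $z=i\varrho$, the number $\big(\frac{1-\gamma z}{1+\gamma z}\big)^{n-1}$ has argument $-2(n-1)\arctan(\gamma\varrho)$. Since $n-1>n_\gamma$, its real part is negative at some $z_0=i\varrho$ with $0<\varrho<1$. By continuity, we can fix $\lambda$ so close to one that
$$\operatorname{Re}\left[\Big(1+\frac{\xi z_0}{1-z_0}\Big)\frac{(1-\gamma z_0)^n}{f(\gamma z_0)}\right]<0\qquad\text{for all }\xi\in[0,1-\lambda]. \tag{7}$$

**Choice of $\alpha$** We claim that, for $\alpha$ close enough to one, every nonzero real polynomial $q$ of degree at most $n$ satisfies
$$\operatorname{Re}\big(c\,\overline{q/f}\big)\ge0\ \text{ on }|z|=1\quad\Longrightarrow\quad a(1/\lambda)\,q(1/\lambda)<0. \tag{8}$$
On the circle, $c\,\overline{q/f}=|T(z)|^2\,\overline{T(\gamma z)q(z)/a(z)}$. The hypothesis of (8) thus says that the analytic function $T(\gamma z)q(z)/a(z)$ has nonnegative real part on the unit disc.

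Suppose that (8) fails along a sequence $\alpha\uparrow1$. Normalize the offending polynomials and pass to a limit $q\ne0$. Then
$$\Phi(z)=\Psi(z)\frac{(1-\gamma z)^n}{f(\gamma z)},\qquad\Psi(z):=\frac{q(z)}{(1-z)^n},$$
has nonnegative real part in the open disc, and $\Psi(1/\lambda)\ge0$.

Since $\Phi(0)$ is real and $\Phi\not\equiv0$, the minimum principle gives $\Phi(0)>0$. Rescale so that $\Phi(0)=1$. Harnack's inequality then gives $0<\Phi(x)\le(1+x)/(1-x)$ for $x\in(0,1)$.

The function $\Psi$ is a polynomial in $1/(1-z)$, so this bound forces $\Psi(z)=1+\xi z/(1-z)$ with $\xi\ge0$. Also $\Psi(1/\lambda)=1-\xi/(1-\lambda)\ge0$. Hence (7) gives $\operatorname{Re}\Phi(z_0)<0$, a contradiction. Fix $\alpha>\max(\lambda,\gamma)$ satisfying (8).

**Independence** On the circle,
$$\frac{\partial_lc}{c}=\frac{z^l}{f(z)}+\frac{(\gamma/z)^l}{f(\gamma/z)},\qquad\frac{\bar c}{c}=\frac{T(1/z)\,T(\gamma z)}{T(z)\,T(\gamma/z)} .$$
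The functions $1$ and $\partial_lc/c$ are independent, because the positive-frequency part of $\partial_lc/c$ is $z^l/f(z)$. As rational functions they are finite at $z=1/\alpha$, where $\bar c/c$ has a pole. This proves part 1.

**The cone** Start with $W_0=ee^\top$, where $e=(\lambda^{-1},\dots,\lambda^{-n})^\top$. This vector is a closed-loop eigenvector with eigenvalue $\lambda$, and $(\mathbf a-\mathbf f)^\top e=a(1/\lambda)$. By (2),
$$b=\frac{T(\gamma\lambda)\,a(1/\lambda)}{1-\lambda^2}\,e\ne0,\qquad T(\gamma\lambda)>0 .$$

Let $(c,G)\mapsto d_0\operatorname{Im}c+q_0\operatorname{Re}c+d^\top G$ be a nonzero linear functional that is nonnegative on $\mathfrak C$. Put $q=q_0f+\sum_ld_lz^l$. Averaging the values at $z$ and $\bar z$ gives $\operatorname{Re}(c\,\overline{q/f})\ge0$.

If $q=0$, then $d_0\operatorname{Im}c$ is nonnegative and odd under conjugation, so it vanishes. Part 1 then forces $d_0=0$, and the functional would be zero. Thus $q\ne0$. Since $d^\top e=q(1/\lambda)$, statement (8) gives $d^\top b<0$.

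Every such functional is therefore strictly positive at $(0,-b)$. By separation, $(0,-b)$ is interior to $\mathfrak C$. This persists, with $b\neq0$, when we add a small multiple of $I$ to $W_0$. Then $(i\mu,-b)$ is also interior for small $\mu>0$. Since $b$ is linear in $W_0$, replacing $W_0$ by $W_0/\mu$ proves part 2. □

## B. Proof of Lemma 4.3 (Universality)

**A polynomial model** Write $\sigma=(\sigma_1,\hat\sigma)\in\mathbb R\times\mathbb R^{n-1}$ and consider
$$\varrho'=\sigma_1\varrho,\qquad\sigma_1'=1-\varrho(1+\sigma_1)^2,\qquad\hat\sigma'=\varrho F(\hat\sigma). \tag{9}$$
Near $\mathcal V$, first take $F(\hat\sigma)=\vartheta v(\pi_{\mathcal V}\hat\sigma)-(\hat\sigma-\pi_{\mathcal V}\hat\sigma)$. The manifold $\{\varrho=1,\sigma_1=0\}\times\mathcal V$ is invariant and carries $\vartheta v$. At $\vartheta=0$ it consists of equilibria whose normal eigenvalues all equal $-1$. It is therefore normally attracting for a small $\vartheta>0$, which we fix.

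By $C^1$ approximation and (P1), we may replace $F$ by a polynomial $\sum_\beta F_\beta\sigma^\beta$. Let $\beta$ range over all multi-indices in $\mathbb N^n$ up to some positive total degree, and let $D$ be their number.

**A quadratic model** For each $\beta\ne0$, choose an index $l(\beta)$ with $\beta_{l(\beta)}>0$. For $\zeta\in\mathbb C^D$, consider
$$\zeta_0'=\tfrac12\sigma_1\zeta_0,\qquad\zeta_\beta'=\tfrac12\sigma_1\zeta_\beta+\Lambda\big(\sigma_{l(\beta)}\zeta_{\beta-e_{l(\beta)}}-\zeta_\beta\big),$$
$$\sigma_1'=1-|\zeta_0+\zeta_{e_1}|^2,\qquad\hat\sigma'=\sum_\beta F_\beta\operatorname{Re}(\bar\zeta_0\zeta_\beta).$$
In the quotient coordinates $\varrho=|\zeta_0|^2$ and $\omega_\beta=\zeta_\beta/\zeta_0$, we have $\varrho'=\sigma_1\varrho$ and
$$\Lambda^{-1}\omega_\beta'=\sigma_{l(\beta)}\omega_{\beta-e_{l(\beta)}}-\omega_\beta .$$
This fast system is triangular with diagonal $-1$, and its equilibrium is $\omega_\beta=\sigma^\beta$. The reduced system is (9), so (P2) applies for large $\Lambda$. By (P1), we may then replace $|\zeta_0+\zeta_{e_1}|^2$ by a nearby positive definite form $\zeta^*H\zeta$. Choose the approximations so that the total $C^1$ error on $\mathcal V$ is below $\vartheta\delta/2$.

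**Change of variables** Complete $b$ to a basis $b,b^{(2)},\dots,b^{(n)}$ of $\mathbb R^n$, and set
$$\psi=H^{1/2}\zeta,\qquad p=-\sigma_1b+\mu\sum_{l\ge2}\sigma_lb^{(l)} .$$
For every $\mu>0$ this is an invertible linear change of variables. It produces a system (4) with $\Theta_l=O(\mu)$. Take $g=\zeta_0$, $\Pi p=\hat\sigma$, and $\mu$ small. □

## C. Proof of Lemma 4.4 (Realization)

We use the following two-scale fact. Let $C$ have an invertible leading block $C_1$ with Schur complement $C_2$, and let $M_1,M_2\succ0$. As $\mu\downarrow0$, one group of eigenvalues of $(M_1\oplus\mu M_2)C$ converges to the spectrum of $M_1C_1$. The others, divided by $\mu$, converge to the spectrum of $M_2C_2$. This follows from the Schur determinant formula.

### C.1. Stabilizing Unwanted Modes

Call a complex matrix $C$ *repairable* if there are a diagonal matrix $U$, with entries among the values of $c$, and a matrix $M\succ0$ such that all eigenvalues of $M(C\oplus U)$ have positive real part.

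**Lemma C.1.** *Every invertible complex matrix is repairable.*

*Proof.* Repairability is invariant under congruence $C\mapsto O^*CO$. By the two-scale fact, a matrix is repairable if a leading block and its Schur complement are. Every nonzero complex matrix is congruent to one with a nonzero leading entry. By induction on the size, it suffices to treat a scalar $u$ with $|u|=1$.

Let $|u'|=1$ and $u+u'\ne0$. In the basis $(1,1),(1,-1)$, the form $\operatorname{diag}(u,u')$ has leading entry $u+u'$ and Schur complement $4/\overline{(u+u')}$. These two numbers have the same argument.

If $u\ne-1$, adjoin $c(1)>0$, which is congruent to $u'=1$. Both numbers then have positive real part. If $u=-1$, adjoin a nonreal value of $c$, which exists by Lemma 4.2. Both numbers are then nonreal, so they are repairable by the first case. □

### C.2. Choosing the Distractors

We build the list of points $z_j$ together with the rows of $X$ and $Y$, so that
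$$Y^*\mathcal CX=iI,\qquad Y^*\mathcal C^*X=-I,\qquad Y^*\mathcal C_lX=-L_l, \tag{10}$$
$$X^*\mathcal CX=iI,\qquad X^*\mathcal G_lX=-b_lI-\Theta_l,\qquad Y^*\mathcal CY=2iI. \tag{11}$$
Each left-hand side is a sum over rows.

**Choice of $\eta$** Let $\mathbb H$ be the real space of Hermitian $D\times D$ matrices. A row $x$ of $X$ at the point $z$ contributes $x^*x\otimes(c(z),G(z))$ to
$$\Xi=\big(X^*(\operatorname{Re}\mathcal C)X,\ X^*(\operatorname{Im}\mathcal C)X,\ (X^*\mathcal G_lX)_l\big)\in\mathbb H\otimes_{\mathbb R}(\mathbb C\times\mathbb R^n).$$
Choose rank-one positive semidefinite matrices $\Omega_j$ that span $\mathbb H$ and sum to $I$. The map $(\xi_j)\mapsto\sum_j\Omega_j\otimes\xi_j$ is linear and onto, hence open. Whenever all $\xi_j\in\mathfrak C$, its value is attained by finitely many rows.

By Lemma 4.2, the attainable values of $\Xi$ thus contain a ball around $I\otimes(i,-b)$. Call its radius $2\eta$, measured by the largest operator norm of a component.

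**Mixed terms** By Lemma 4.2, there are $n+2$ points at which the vectors $(c,\bar c,\partial_1c,\dots,\partial_nc)$ form a basis of $\mathbb C^{n+2}$. Use $D$ copies of the $j$-th point, with $X$-block $\mu H_j$ and $Y$-block $I/\mu$. Then (10) is a nonsingular linear system for the matrices $H_j$, independent of $\mu$. Solve it, and take $\mu>0$ so small that these rows contribute less than $\eta$ to $\Xi$.

**Pure terms** By the choice of $\eta$, we can append rows with zero $Y$-part to obtain the first two conditions of (11). The values of $c$ positively span $\mathbb C$, because $(0,-b)$ is interior to $\mathfrak C$. Rows with zero $X$-part can therefore add any complex matrix to $Y^*\mathcal CY$, which gives the last condition. Neither step changes (10).

### C.3. Choosing the Preconditioner

Put $Z=[X,\ Y]$ and $\hat Z=[-i\mathcal CX,\ i\mathcal C^*Y]$. By (10) and (11),
$$N_0:=Z^*\hat Z=\begin{pmatrix}I&I\\I&2I\end{pmatrix}\succ0,\qquad Z^*\mathcal CZ=\begin{pmatrix}iI&-I\\iI&2iI\end{pmatrix},$$
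and hence
$$N_0^{-1}Z^*\mathcal CZ=\begin{pmatrix}iI&-(2+2i)I\\0&(1+2i)I\end{pmatrix}. \tag{12}$$

Let the columns of $Z_\perp$ be a basis of $\ker\hat Z^*$. Since $N_0$ is invertible, so is $V=[Z,\ Z_\perp]$. Let $\mathcal S$ be the Schur complement of $Z^*\mathcal CZ$ in $V^*\mathcal CV$. It is invertible because $c$ has no zero on the circle.

Appending rows that vanish in both $X$ and $Y$ replaces $\mathcal S$ by $\mathcal S\oplus U$ and preserves (10) and (11). By Lemma C.1, we may thus assume that $M\mathcal S$ has spectrum in the open right half-plane for some $M\succ0$. For a new small parameter $\mu>0$, define $N\succ0$ by
$$V^*NV=N_0\oplus(\mu M)^{-1}.$$
Then $V^*NZ=V^*\hat Z$, so $NZ=\hat Z$. This proves (5).

By (12) and the two-scale fact, for small $\mu$ the matrix $N^{-1}\mathcal C$ has $m-D$ eigenvalues with positive real part. The remaining $D$ equal $i$ by (5).

Finally, $Z$ has full column rank, so $Z^*N_1Z$ can be any Hermitian matrix. Choose $N_1$ with $Y^*N_1X=-iL_0$. Together with (10) and (11), this gives (6). □
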